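\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\advl}{\mathrm{adv}_{\mathrm{loc}}}
\newcommand{\advs}{\mathrm{adv}_{\mathrm{stab}}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\vote}{\mathrm{vote}}

\begin{document}
\title{Constant-Factor Bounds on Local and Stable Algorithms\\ for General Random CSPs via Fourier Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random constraint satisfaction problem (CSP) can remain satisfiable long after all known algorithms have stopped finding solutions. For $k$-SAT, the density at which large classes of algorithms fail is known up to a constant factor. We ask how this density depends on the constraint function in general.

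We give a formula, in terms of Fourier coefficients, that applies to every boolean constraint function with random signs and every density $r\ge1$. Up to absolute constant factors and an additive error $O(1/r)$, it equals the largest advantage over a random assignment that a stable algorithm can achieve. Stable algorithms include polynomials of degree $o(n)$, and a local algorithm attains the bound. A second form of the formula gives the density up to which these algorithms can remove all but a fixed fraction of the violations. It is accurate up to a factor depending on that fraction and a constant-factor change in the fraction, provided the density exceeds a constant. One consequence is that if a constraint function is violated with small probability $p$, then stable algorithms fail at a density that is a factor $\Omega(\ln(1/p)/\ln\ln(1/p))$ below the satisfiability threshold. Our algorithms return approximate solutions.
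\end{abstract}

\section{Introduction}
Random CSPs are a standard model for the average-case complexity of search. An instance has $n$ variables and $m=rn$ random constraints, and there are two basic questions about it. Up to what density $r$ do good assignments exist, and up to what density can they be found?

\citet{WE} studied the first question for an arbitrary boolean constraint function $f$. Extending the weighted second moment method of \citet{AP}, they obtained a lower bound on the satisfiability threshold that can be read off from the Fourier spectrum of $f$. They also pointed out that general constraints are used in probabilistic inference, where the resulting CSPs have to be solved. This leads to the second question at the same level of generality.

That question is well understood for $k$-SAT. Solutions exist up to density about $2^k\ln2$, but the solution space shatters near $2^k\ln k/k$ \citep{ACO}. The algorithm of \citet{CO} reaches this lower density, and \citet{BH} proved that low-degree polynomials fail at about $4.911$ times it. \citet{HS25} extended their result to degree $o(n)$ and any constant success probability. These analyses depend on the structure of a clause. Already for halfspaces of large margin $t$, in the dense Gaussian model, the algorithm and the hardness bound of \citet{LSZ} are a factor $\ln^2t$ apart.

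In this paper, we prove upper and lower bounds that \emph{hold for every constraint function, with constants independent of the function and of its arity}. Both involve the same expression, in which the square root of the Fourier weight at degrees near $d$ is counted with coefficient $\sqrt{\ln(2d)/d}$. The upper bound holds for all stable algorithms. The lower bound comes from a local algorithm. There are three restrictions: the density is at least $1$, the bounds match only up to an explicit additive error, and the algorithm leaves some constraints violated. As usual in this area, hardness for stable algorithms does not cover algebraic methods such as Gaussian elimination.

The closest general results concern a fixed even function $f$ in the limit $r\to\infty$. There the CSP behaves like a spin glass determined by the spectrum of $f$. \citet{JMSS} transfer the branching overlap gap property of \citet{HS22} to this setting, and \citet{CHM} give matching local algorithms. These works identify the sharp constant for algorithms whose overlaps concentrate. They are not uniform in $f$, and they do not reach densities at which instances are satisfiable. Our bounds lose a constant factor but do both, and they apply to polynomials of degree $o(n)$.

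Our hardness proof belongs to the overlap gap program of \citet{GS}. Like \citet{Wein} and \citet{BH}, we select outputs of the algorithm along a slowly changing instance, and we obtain the path of outputs by the reversibility argument of \citet{HS25}. The new step is a selection rule that controls all distance scales at once, so that only pairwise correlations are needed. Our algorithm lets constraints vote on variables, in the spirit of \citet{KR}. As in \citet{CO}, it gains a logarithm by flipping only rare variables to which the constraints do not object. The new step is to make every constraint see a prescribed distribution, built from the dual solution of a convex program.

\section{Notation and Preliminaries}
We fix a nonconstant \emph{constraint function} $f:\{-1,1\}^k\to\{0,1\}$. We write $g=1-f$ for the indicator of its violating set and $p=\E g$. Expectations and norms of functions on the cube refer to the uniform measure, and vectors are multiplied coordinatewise. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ is equality up to such constants. We write $\clip(y)=\max(0,\min(1,y))$. In all limits, $f$ and $r$ are fixed and $n\to\infty$.

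\subsection{Random CSPs and Algorithms}
We use the model in which \citet{WE} carry out their proofs. A constraint is a pair $(I,s)\in[n]^k\times\{-1,1\}^k$. Under an assignment $\sigma\in\{-1,1\}^n$ it sees the pattern $\sigma_{I,s}=(s_1\sigma_{i_1},\dots,s_k\sigma_{i_k})$, and it is satisfied if $f(\sigma_{I,s})=1$. A random instance $\Phi$ is a list of $m=\lfloor rn\rfloor$ independent uniform constraints. For a function $w$ on the cube, put
\[
\bar w(\sigma,\Phi)=\frac1m\sum_{(I,s)\in\Phi}w(\sigma_{I,s}).
\]
Thus $\bar g$ is the fraction of violated constraints. For a random assignment it is close to $p$.

\begin{definition}[Stable algorithm]
Let $\Phi'$ be obtained from $\Phi$ by resampling one uniformly chosen constraint. A randomized algorithm is \emph{stable} if its outputs on $\Phi$ and $\Phi'$, with the same random seed, are at expected Hamming distance $o(n)$. Its running time is unrestricted.
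\end{definition}

\begin{definition}[Local algorithm]
An algorithm is \emph{local} if it gives the variables independent random labels and computes each $\sigma_v$ from the labeled neighborhood of $v$ of some fixed radius, by a rule independent of $n$.
\end{definition}

Local algorithms are stable, since resampling a constraint changes $O(1)$ outputs on average. So are polynomials $P(\Phi)\in\mathbb R^n$ of degree $d=o(n)$ in the indicator encoding of $\Phi$, provided $\E\|P\|^2=O(n)$ and each coordinate is rounded at an independent uniform threshold in $[-1,1]$. Indeed, the Efron--Stein decomposition gives $\E\|P(\Phi)-P(\Phi')\|^2\le(2d/m)\E\|P\|^2$, so the rounded outputs are at expected distance $O(\sqrt{dn})$.

\begin{definition}[Advantage]
Let $\advl(f,r)$ be the supremum of all $\delta$ such that some local algorithm achieves $\bar g\le p-\delta$ with high probability. Let $\advs(f,r)$ be the supremum of all $\delta$ such that some stable algorithm achieves this with probability not tending to $0$.
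\end{definition}
Clearly $0\le\advl\le\advs\le p$.

\subsection{Fourier Expansion and Noise}
We write $w=\sum_{S\subseteq[k]}\hat w(S)\chi_S$, where $\chi_S(u)=\prod_{i\in S}u_i$; see \citet{OD}. Let $X_t$ be the random walk on the cube that starts at $(1,\dots,1)$ and flips each coordinate at rate $1/2$. The noise operator $T_tw(x)=\E w(xX_t)$ multiplies $\hat w(S)$ by $e^{-t|S|}$. All our results are expressed through the seminorm
\begin{equation}\label{eq:N}
N(w)=\sum_{j\ge0}\sqrt{h_j\,W_j(w)},\qquad h_j=\frac{j+1}{2^j},\qquad W_j(w)=\sum_{1\le|S|\le2^j}\hat w(S)^2 .
\end{equation}
Note that $N(f)=N(g)$ and that $\sum_{l\ge j}\sqrt{h_l}\le C\sqrt{h_j}$.

\begin{example}[3-SAT]
Here $\hat g(S)^2=1/64$ for all $S$. So $W_0=3/64$, $W_1=6/64$, and $W_j=7/64$ for $j\ge2$.
\end{example}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
CSP class ($f$) & $p$ & Degree $D$ & $1+R_\eta(f)$\\ \hline
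$k$-SAT, $k$-NAESAT & $2^{-k}$ & $k$ & $2^k\ln k/k$\\
OR$_b\otimes$XOR$_a$ & $2^{-b}$ & $ab$ & $1+2^b\ln(2ab)/(ab)$\\
TRIBES$_{a,b}$, $b\ge2^a$ & $(1-2^{-a})^b$ & $ab2^{-a}$ & $1+\ln(2D)/(pD)$\\
HALFSPACE$_t$ & $e^{-t^2/2}/t$ & $t^2$ & $e^{t^2/2}\ln t/t$\\
$k$-XORSAT, $k$-MOD-3 & $1$ & $k$ & $1$\\
$k$-MAJORITY, $a$-MAJ$\,\otimes\,3$-MAJ & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{Our formulas for the constraint functions of \citet{WE} and for halfspaces, up to absolute constant factors. In every row $N(f)^2\asymp p\ln(2D)/D$. The last column is the density in Theorem \ref{thm:threshold}. Where it is bounded, that theorem gives only an upper bound on the threshold.}
\label{fig:bounds}
\end{figure}

\section{Main Results}
The bound of \citet{WE} optimizes over weight functions on the satisfying patterns of $f$. Ours optimizes over weight functions on the violating patterns.

\begin{theorem}\label{thm:main}
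For every constraint function $f$ and every $r\ge1$, let
\[
V(f,r)=\min_{0\le w\le g}\Big\{\E[g-w]+\frac{N(w)}{\sqrt r}\Big\}.
\]
Then
\[
c\,V(f,r)-C\min\Big(\frac1r,\frac p{\sqrt r}\Big)\;\le\;\advl(f,r)\;\le\;\advs(f,r)\;\le\;C\,V(f,r)+\frac{Cp}r .
\]
In particular, if $r\ge C/N(f)^2$, then $\advl(f,r)\asymp\advs(f,r)\asymp N(f)/\sqrt r$.
\end{theorem}

\begin{example}[$k$-SAT]
Every admissible $w$ is a multiple of $g$, so $V=\min(p,N(f)/\sqrt r)$. Once $k$ and $r$ exceed an absolute constant, the largest share of the violations that a stable algorithm can remove is therefore $\asymp\min\big(1,\sqrt{2^k\ln k/(kr)}\big)$.
\end{example}

The upper bound needs some additive term. For the AND of $k$ literals, $N(f)\le C2^{-k/2}$. Yet a local algorithm satisfies a fraction $c/(rk^2)$ of the constraints: mark each one with probability $1/(rk^2)$, and satisfy the marked ones that meet no other marked one.

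Theorem \ref{thm:main} does not distinguish removing a constant share of the violations from removing nearly all of them. The next theorem does.

\begin{theorem}\label{thm:threshold}
For every constraint function $f$ and every $\eta\in(0,1/2)$, let
\[
R_\eta(f)=\min\big\{N(w)^2:\ 0\le w\le g/(\eta p),\ \E w=1\big\}.
\]
\begin{enumerate}
\item If $1\le r\le c\,\eta^{20}R_\eta(f)$, then some local algorithm achieves $\bar g\le2\eta p$ with high probability.
\item If $r\ge C(1+R_\eta(f))$, then every stable algorithm has $\bar g\ge\eta p/2$ with high probability. In particular, it does not find a solution.
\end{enumerate}
\end{theorem}

Both $V$ and $R_\eta$ are values of convex programs with one variable per violating pattern. Taking $w=g/p$ shows that $R_\eta(f)\le N(f)^2/p^2$. We have not tried to optimize the exponent $20$.

\subsection{Constraint Functions in Figure \ref{fig:bounds}}
We assume $k\ge2$. The function $k$-SAT forbids one pattern, $k$-NAESAT forbids two opposite patterns, and $k$-XORSAT prescribes the parity. The function $k$-MOD-3 asks that the number of ones be a multiple of $3$. Majorities have odd arity, and $\otimes$ is composition on disjoint blocks. TRIBES$_{a,b}$ is the OR of $b$ disjoint ANDs of size $a$. Finally, HALFSPACE$_t$ requires $\sum_iu_i\le t\sqrt k$, where $t\ge2$ and $k$ is sufficiently large in terms of $t$. The entries are verified in the appendix.

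For halfspaces we obtain $R_\eta\asymp\ln t/(t^2p)$. For comparison, the two bounds of \citet{LSZ}, which concern exact solutions in the dense Gaussian model, are of order $1/(t^2p)$ and $\ln^2t/(t^2p)$.

\subsection{Connecting Hardness with the Fourier Spectrum}
The coefficient $h_j$ is, up to a constant, the entropy per variable of a change to a $2^{-j}$ fraction of an assignment. Such a change is just large enough to decorrelate the Fourier components of degree $2^j$. Formula \eqref{eq:N} says that this entropy is all that a stable algorithm can spend on those components, and that the gains at different scales add up.

Low-degree weight thus plays opposite roles in the two problems. First-order coefficients lower the satisfiability bound of \citet{WE}, while algorithms benefit most from the lowest degrees. For instance, $N(f_k)\to0$ exactly when $W_j(f_k)\to0$ for every $j$, that is, when the sequence $f_k$ is noise sensitive. In that case the advantage is $O(1/r)$ in the limit $k\to\infty$. If instead $N(f_k)$ stays bounded below, the advantage has order $1/\sqrt r$ for large $r$.

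A small violating set cannot have much weight at low degrees. This forces a gap between existence and search.

\begin{corollary}\label{cor:gap}
Let $f$ be any constraint function with $p\le1/16$. If $r\le1/(8p)$, then $\Phi$ is satisfiable with probability bounded away from $0$. If
\[
r\ge\frac Cp\cdot\frac{\ln\ln(1/p)}{\ln(1/p)},
\]
then every stable algorithm has $\bar g\ge p/2$ with high probability. For halfspaces, the second bound is optimal up to the constant as $t\to\infty$.
\end{corollary}

\section{Proof Strategy}
Each weight function $w$ yields an obstruction to stable algorithms. When no $w$ yields a strong obstruction, convex duality produces a function that is large on the violating set and has little weight at high degrees. We turn that function into an algorithm. The lemmas of this section, and Proposition \ref{prop:steer}, are proved in the appendices.

\subsection{Bounding Stable Algorithms for Fixed $w$}

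\begin{proposition}\label{prop:hard}
Let $w\ge0$ and $r>0$. With high probability, the output $\sigma$ of a stable algorithm satisfies
\[
\bar w(\sigma,\Phi)\ge\E w-C\Big(\frac{N(w)}{\sqrt r}+\frac{\E w}r\Big).
\]
\end{proposition}

Let $\Phi_0,\Phi_1,\dots$ be the Markov chain that starts from a random instance and resamples the constraint at a uniform position in each step. A successful stable algorithm traces a continuous path of good assignments along this chain.

\begin{lemma}\label{lem:path}
Let $\delta>0$, and suppose that a stable algorithm achieves $\bar w\le\E w-2\delta$ with probability not tending to $0$. Fix $\varepsilon>0$ and let $T=O(n)$. Along a subsequence of $n$, with probability $e^{-o(n)}$ there are assignments $\sigma^0,\dots,\sigma^T$, consecutive ones within Hamming distance $\varepsilon n$, such that $\bar w(\sigma^t,\Phi_t)\le\E w-\delta$ for all $t$.
\end{lemma}

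From this path we want points that are cheap to describe but not crowded at any scale. We take short steps, and whenever a ball becomes crowded we skip to the last time the path leaves it.

\begin{lemma}\label{lem:select}
Let $q,T_1,M_1,\dots,M_J$ be positive integers with $M_J=1$. Let $\rho$ be a metric on $\{0,\dots,qT_1\}$ such that $\rho(t,t+1)\le2^{-J}$ for all $t$, and $\rho(t,t')>1$ whenever $|t-t'|\ge T_1$. Then there are times $t_1<\dots<t_q$ and levels $j_1,\dots,j_{q-1}\in[J]$ such that:
\begin{enumerate}
\item[(a)] $\rho(t_i,t_{i+1})\le3\cdot2^{-j_i}$ for all $i<q$;
\item[(b)] for each $j\in[J]$, at most $q/M_j$ of the levels equal $j$;
\item[(c)] for each $j\in[J]$, every closed ball of radius $2^{-j-1}$ contains at most $M_j$ of the $t_i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
We may assume that $w$ is not constant. Let $d(\sigma,\tau)\in[0,1/2]$ be the Hamming distance from $\sigma$ to the nearer of $\tau$ and $-\tau$, divided by $n$. Put $G(y)=\sum_{S\ne\emptyset}\hat w(S)^2(1-2y)^{|S|}$. As in \citet{WE}, a random constraint satisfies
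\begin{equation}\label{eq:cov}
\mathrm{Cov}\big(w(\sigma_{I,s}),w(\tau_{I,s})\big)=\sum_{S\ne\emptyset}\hat w(S)^2\Big(\frac1n\sum_v\sigma_v\tau_v\Big)^{|S|}\le G(d(\sigma,\tau)).
\end{equation}

\emph{Parameters.} Let $G_j=G(2^{-j-2})$ and $A=\sum_{j\ge0}\sqrt{h_jG_j}$. We have $G_j\le W_j+\sum_{l>j}W_l\exp(-2^{l-j-2})$ and $h_j\le2^{l-j}h_l$ for $l\ge j$. Taking square roots and summing gives $A\le CN(w)$.

The numbers $n_j=\sqrt{G_j/h_j}/A$ increase to infinity, and $n_0\le1$. Choose $J\ge1$ with $n_J\ge1$ and $2^J\ge k$, so that $G(0)\le2G_J$. Set $q=\lfloor n_J\rfloor$ and $M_j=\lceil n_J/n_j\rceil$ for $0\le j\le J$. Then $M_0\ge q$, $M_J=1$, and $q/n_j\le M_j\le4q/n_j$. Hence
\begin{equation}\label{eq:budget}
\sum_{j\le J}h_j\frac q{M_j}\le1,\qquad\sum_{j\le J}M_jG_j\le4qA^2 .
\end{equation}
Choose an integer $\ell\ge1$ with $2e^{-\ell}G(0)\le A^2$, and let $T_1=2^{J+2}\ell m$ and $T=qT_1$. Set $\delta=20(A/\sqrt r+\E w/r)$ and $\varepsilon=2^{-J}$. By Lemma \ref{lem:path}, it suffices to show that a path as in that lemma exists with probability $e^{-\Omega(n)}$.

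By the bounded differences inequality, with probability $1-e^{-\Omega(n)}$ every $\ell m$ consecutive steps among the first $T$ resample all but at most $2e^{-\ell}m$ positions. Condition on a sequence of positions with this property. The $m+T$ constraints drawn by the chain remain independent and uniform. Let $m_{t,t'}$ be the number of these draws that belong to both $\Phi_t$ and $\Phi_{t'}$.

\emph{Selecting points.} Suppose that the path exists. Apply Lemma \ref{lem:select} with
\[
\rho(t,t')=\max\Big(d(\sigma^t,\sigma^{t'}),\ \frac{|t-t'|}{2^{J+1}\ell m}\Big),
\]
and write $\tau^i=\sigma^{t_i}$. We claim that for every $i$,
\begin{equation}\label{eq:energy}
\sum_{i'}m_{t_i,t_{i'}}\,G(d(\tau^i,\tau^{i'}))\le9qA^2m .
\end{equation}
The terms with $|t_i-t_{i'}|\ge\ell m$ contribute at most $qA^2m$. In the other terms, the time part of $\rho$ is below $2^{-J-1}$, so (c) applies to $d$. For $0\le j<J$, at most $M_j$ of them have $2^{-j-2}<d\le2^{-j-1}$, and each is at most $G_jm$. At most $M_J$ of them have $d\le2^{-J-1}$, and each is at most $2G_Jm$. Now \eqref{eq:budget} gives \eqref{eq:energy}.

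\emph{Union bound.} There are $n^{O(1)}$ choices of times and levels, and $2^n$ choices of $\tau^1$. By (a), given $\tau^i$ there are at most $2\exp(3h_{j_i}n)$ choices of $\tau^{i+1}$. By (b) and \eqref{eq:budget}, there are at most $e^{4n}$ choices in total for large $n$.

Fix a choice that satisfies \eqref{eq:energy}. For each constraint $(I,s)$ drawn by the chain, sum $w(\tau^i_{I,s})-\E w$ over all $i$ such that this draw belongs to $\Phi_{t_i}$. These sums are independent, have mean zero, and are at least $-q\E w$. By \eqref{eq:cov} and \eqref{eq:energy}, their total variance is at most $9q^2A^2m$. If the $\tau^i$ come from the path, the sums add up to at most $-qm\delta$. By Bernstein's inequality, this has probability at most
\[
\exp\Big(-\frac{m\delta^2}{18A^2+\delta\,\E w}\Big)\le e^{-10m/r}\le e^{-5n}.
\]
The union bound completes the proof.
\end{proof}

\subsection{Building a Local Algorithm}
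The algorithm picks an assignment and then revises it in rounds, flipping fewer variables each time. We first describe what one constraint would see if all choices were random.

\begin{definition}[Flip process]
Fix $J\ge0$ and $\gamma\le1/64$ with $1/\gamma$ a positive integer. Let $\varepsilon_j=(1-e^{-\gamma2^{-j}})/2$ for $0\le j\le J$, and let $\varepsilon_{J+1}=0$. In round $0$, choose a uniform $x^0\in\{-1,1\}^k$. Afterwards each coordinate independently flips at most once, doing so in round $j\in[J+1]$ with probability $\pi_j=\varepsilon_{j-1}-\varepsilon_j$. Let $x^j$ be the state after round $j$, and let $x=x^{J+1}$.
\end{definition}

We have $\gamma2^{-j}/4\le\pi_j\le\gamma2^{-j}$. The final state $x$ is uniform and independent of the flips, and $xx^j$ has the law of $X_{\gamma2^{-j}}$ for $j\le J$. Given functions $\psi_0,\dots,\psi_J$ on the cube, we define
\begin{equation}\label{eq:Y}
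\phi_j=T_{(1-\gamma)2^{-j}}\psi_j,\qquad Y=\sum_{j=0}^J\phi_j(x^j),\qquad\text{so that}\qquad\E[Y\mid x]=\sum_{j=0}^JT_{2^{-j}}\psi_j(x).
\end{equation}
A local algorithm can reweight this process by a function of $Y$, for all constraints at the same time.

\begin{proposition}\label{prop:steer}
Let $0<\xi\le1/2$ and $\gamma\le\xi^2/64$. Suppose that $\|\psi_j\|_2^2\le\alpha h_j$ for all $j$, and that $H:\mathbb R\to[\xi,1]$ is $\Lambda$-Lipschitz. If $r\alpha\Lambda^2\le c\gamma\xi^{18}$, then for every $\delta>0$ some local algorithm achieves, with high probability,
\[
\bar g\le\frac{\E[g(x)H(Y)]}{\E[H(Y)]}+\delta .
\]
\end{proposition}

It remains to make $Y$ large when $x$ is a violating pattern. Call a function $F$ \emph{$\alpha$-smooth} if $\E F=0$ and $\sum_{|S|\ge2^j}\hat F(S)^2\le\alpha h_j$ for all $j\ge0$. Grouping the degrees dyadically, we see that such a function satisfies
\begin{equation}\label{eq:smooth}
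\sum_S\hat F(S)^2\min(1,2^{-j}|S|)^2\le\alpha h_j+\alpha\sum_{l<j}4^{l+1-j}h_l\le C\alpha h_j .
\end{equation}

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] There is a $(C/r)$-smooth $F$ with $V(f,r)=\E[g\min(1,F)]$. Moreover, $V(f,r)\ge N(f)/\sqrt r-C/r$.
\item[(b)] There is a $(C/R_\eta(f))$-smooth $F$ with $\Pr[g=1\text{ and }F<1]\le\eta p$.
\end{enumerate}
\end{lemma}

The function $F$ may take very large values, and truncating it need not preserve smoothness. The next lemma replaces it by bounded pieces. It plays the role that smooth truncation plays in potential theory \citep{AH}.

\begin{lemma}\label{lem:pieces}
If $F$ is $\alpha$-smooth, then there are $J$ and functions $\psi_0,\dots,\psi_J$ with values in $[0,1]$ and $\|\psi_j\|_2^2\le C\alpha h_j$ such that, for every $\gamma$ and every $x$,
\[
\E[Y\mid x]\ge\tfrac1{32}\min(1,|F(x)|),\qquad\Var(Y\mid x)\le9\gamma\,\E[Y\mid x].
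\]
\end{lemma}

\subsection{Proving the Main Theorems}
We will use that $\|\psi_j\|_2^2\le\alpha h_j$ for all $j$ implies $\E[Y^2]\le C\alpha$, by the triangle inequality.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $0\le w\le g$, then $\bar g\ge\bar w$ and $\E w\le p$. So Proposition \ref{prop:hard} gives the upper bound.

For the lower bound, take $F$ from Lemma \ref{lem:dual}(a). We use Proposition \ref{prop:steer} with $\xi=1/4$, $\gamma=2^{-10}$, $\alpha=C/r$, and a sufficiently small absolute constant $\Lambda\le1/2$. Since $\advl\ge0$ and $\E H(Y)\le1$, it gives
\[
\advl\ge\E[(p-g(x))H(Y)].
\]
We make two choices of the functions $\psi_j$ and $H$.

First, let $\psi_0=F$ and $\psi_j=F-T_{2^{-j}}F$ for $j\ge1$. These have the required norms by \eqref{eq:smooth}, and \eqref{eq:Y} telescopes to $\E[Y\mid x]=T_{2^{-J}}F(x)$. Let $H(y)$ be the point of $[1/4,3/4]$ nearest to $1/2-\Lambda y$. It differs from $1/2-\Lambda y$ by at most $\Lambda^2y^2$. So $\advl\ge\Lambda\E[g\,T_{2^{-J}}F]-C/r$. Letting $J\to\infty$ and using $\E[gF]\ge V$, we get $\advl\ge\Lambda V-C/r$.

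Second, take the $\psi_j$ from Lemma \ref{lem:pieces} and $H(y)=1-\Lambda\clip(y)$. With $\mu=\E[Y\mid x]$, we have $\E[Y(1+Y)\mid x]\le2\mu+\mu^2$. The Cauchy--Schwarz inequality then gives
\[
\E[\clip(Y)\mid x]\ge\E\Big[\frac Y{1+Y}\Bigm|x\Big]\ge\frac\mu{2+\mu}\ge\frac{\min(1,|F(x)|)}{96}.
\]
Hence $\advl\ge\Lambda(V/96-p\,\E Y)\ge cV-Cp/\sqrt r$. The two bounds together give the claim.

The last assertion follows from $N(f)/\sqrt r-C/r\le V\le N(f)/\sqrt r$, where the second inequality is the choice $w=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Write $R=R_\eta(f)$. For part 2, let $w$ attain the minimum. By Proposition \ref{prop:hard}, with high probability $\bar g\ge\eta p\,\bar w\ge\eta p(1-C\sqrt{R/r}-C/r)\ge\eta p/2$.

For part 1, apply Lemma \ref{lem:pieces} to the function $F$ of Lemma \ref{lem:dual}(b). Let $\xi=\eta/8$, $\gamma=1/\lceil1152/\xi^2\rceil$, and $H(y)=\max(\xi,1-64|y|)$. If $F(x)\ge1$, then $\E[Y\mid x]\ge1/32$, and Chebyshev's inequality gives $\Pr[Y<1/64\mid x]\le1152\gamma\le\xi$. Therefore
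\[
\E[g(x)H(Y)]\le(\eta+2\xi)p=\tfrac54\eta p .
\]
The hypothesis forces $R\ge1/c$, so $\E H(Y)\ge1-C/\sqrt R\ge3/4$ when $c$ is small. It also implies the condition of Proposition \ref{prop:steer} with $\alpha=C/R$ and $\Lambda=64$. The resulting algorithm has $\bar g\le\frac53\eta p+\delta$, and we take $\delta=\eta p/3$.
\end{proof}

\section{Conclusion}
At densities $r\ge1$, one Fourier seminorm governs what local and stable algorithms can achieve on a random boolean CSP, up to constant factors and the additive errors stated above. It also shows that every constraint function with a sufficiently small violating set has a range of densities in which solutions exist with constant probability and stable algorithms do not find them.

Two questions remain. The first is to find the order of the threshold for exact solutions, for which we have proved only the upper bound. The second is to treat thresholds below density $1$. There an algorithm may steer constraints into very rare sets of patterns, and pairwise correlations no longer seem to be enough.

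\begin{thebibliography}{99}
\bibitem[Achlioptas and Coja-Oghlan(2008)]{ACO} Achlioptas, D., and Coja-Oghlan, A. 2008. Algorithmic barriers from phase transitions. In \emph{FOCS}.
\bibitem[Achlioptas and Peres(2004)]{AP} Achlioptas, D., and Peres, Y. 2004. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17(4).
\bibitem[Adams and Hedberg(1996)]{AH} Adams, D., and Hedberg, L. 1996. \emph{Function Spaces and Potential Theory}. Springer.
\bibitem[Bresler and Huang(2021)]{BH} Bresler, G., and Huang, B. 2021. The algorithmic phase transition of random $k$-SAT for low degree polynomials. arXiv:2106.02129.
\bibitem[Chen, Huang, and Marwaha(2023)]{CHM} Chen, A.; Huang, N.; and Marwaha, K. 2023. Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs. Preprint.
\bibitem[Coja-Oghlan(2010)]{CO} Coja-Oghlan, A. 2010. A better algorithm for random $k$-SAT. \emph{SIAM J. Comput.} 39(7).
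\bibitem[Gamarnik and Sudan(2017)]{GS} Gamarnik, D., and Sudan, M. 2017. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.} 45(4).
\bibitem[Huang and Sellke(2022)]{HS22} Huang, B., and Sellke, M. 2022. Tight Lipschitz hardness for optimizing mean field spin glasses. In \emph{FOCS}.
\bibitem[Huang and Sellke(2025)]{HS25} Huang, B., and Sellke, M. 2025. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
\bibitem[Jones et~al.(2022)]{JMSS} Jones, C.; Marwaha, K.; Sandhu, J.~S.; and Shi, J. 2022. Random Max-CSPs inherit algorithmic hardness from spin glasses. arXiv:2210.03006.
\bibitem[Kim and Roche(1998)]{KR} Kim, J.~H., and Roche, J. 1998. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. Syst. Sci.} 56(2).
\bibitem[Li, Schramm, and Zhou(2024)]{LSZ} Li, S.; Schramm, T.; and Zhou, K. 2024. Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.
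\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. 2014. \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Wei and Ermon(2017)]{WE} Wei, C., and Ermon, S. 2017. General bounds on satisfiability thresholds for random CSPs via Fourier analysis. In \emph{AAAI}. arXiv:1701.06258.
\bibitem[Wein(2022)]{Wein} Wein, A. 2022. Optimal low-degree hardness of maximum independent set. \emph{Math. Stat. Learn.} 4.
\end{thebibliography}

\section{Appendix: Optimizing $w$}
\begin{proof}[Proof of Lemma \ref{lem:dual}]
The seminorm $N$ vanishes exactly on constants. So $N(w)=\max_{F\in\mathcal B}\E[Fw]$ for a compact convex set $\mathcal B$ of functions with mean zero. Let $F\in\mathcal B$, and let $w$ be its part of degree at least $2^j$. Then
\[
\|w\|_2^2=\E[Fw]\le N(w)\le\|w\|_2\sum_{l\ge j}\sqrt{h_l}\le C\sqrt{h_j}\,\|w\|_2 .
\]
Thus every $F\in\mathcal B$ is $C$-smooth.

(a) By the minimax theorem, and then by minimizing pointwise in $w$,
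\[
V=\max_{F\in\mathcal B/\sqrt r}\ \min_{0\le w\le g}\E[g-w+Fw]=\max_{F\in\mathcal B/\sqrt r}\E[g\min(1,F)].
\]
This proves the first claim. The second follows from $\min(1,y)\ge y-y^2$.

(b) No admissible $w$ is constant, so $R_\eta>0$. By the minimax theorem, some $F\in\mathcal B/\sqrt{R_\eta}$ has $\E[Fw]\ge1$ for all admissible $w$. If the set $\{g=1,\ F<1\}$ had measure at least $\eta p$, then its indicator divided by its measure would be an admissible $w$ with $\E[Fw]<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
We express $F(x)$ through second differences taken at noisy copies of $x$. Let
\[
\nabla_{u,v}F(y)=F(yuv)-F(yu)-F(yv)+F(y).
\]
This is symmetric in $u$ and $v$, and $\nabla_{uu',v}F(x)=\nabla_{u,v}F(x)+\nabla_{u',v}F(xu)$. Let $U_j=X_{2^{-j}}$ for $j\ge0$, and $B_j=U_{j-1}U_j$ for $j\ge1$. Then $B_j$ has the law of $X_{2^{-j}}$ and is independent of $(U_l)_{l\ge j}$. Let primes denote an independent copy of the walk. Almost surely $\nabla_{U_j,U_j'}F(x)=0$ for large $j$, so telescoping gives
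\begin{equation}\label{eq:telescope}
F(x)=F(xU_0)+F(xU_0')-F(xU_0U_0')+\sum_{j\ge1}\Big[\nabla_{B_j,U'_{j-1}}F(xU_j)+\nabla_{U_j,B_j'}F(xU_j')\Big].
\end{equation}
Define $\Psi_0=|F|+T_1|F|$ and, for $j\ge1$ and fixed $y$,
\[
\Psi_j(y)=\E|\nabla_{B_j,U'_{j-1}}F(y)|+\E|\nabla_{U_j,B_j'}F(y)|.
\]
Let $\psi_j=\min(1,\Psi_j)$. Since
\[
\E\|\nabla_{X_s,X'_t}F\|_2^2=4\sum_S\hat F(S)^2(1-e^{-s|S|})(1-e^{-t|S|}),
\]
inequality \eqref{eq:smooth} gives $\|\psi_j\|_2^2\le C\alpha h_j$.

\emph{The mean.} Fix $x$ with $F(x)\ne0$, and put $\kappa=\min(1,|F(x)|)/8$. Let $\mathcal G_j$ be the event that $\sum_{l\ge j}\Psi_l(xU_l)\le\kappa$. These events increase with $j$, and $\mathcal G_j$ depends only on $(U_l)_{l\ge j}$. Take absolute values in \eqref{eq:telescope} and integrate over $\mathcal G_0\cap\mathcal G_0'$. In a term based at $xU_j$, enlarge this event to $\mathcal G_j$ and average over the independent directions. Treat the terms based at $xU'_j$ symmetrically. This gives
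\[
\Pr[\mathcal G_0]^2\,|F(x)|\le2\,\E\sum_{j\ge0}\mathbf 1_{\mathcal G_j}\Psi_j(xU_j)\le2\kappa ,
\]
because the sum is at most $\kappa$ by the definition of the first $\mathcal G_j$ that occurs. Hence $\Pr[\mathcal G_0]\le1/2$. Outside $\mathcal G_0$ we have $\sum_j\psi_j(xU_j)\ge\kappa$. So $\sum_{j\ge0}T_{2^{-j}}\psi_j(x)\ge\kappa/2$. As the cube is finite, there is a $J$ such that the sum over $j\le J$ is at least $\kappa/4$ for every $x$.

\emph{The variance.} Fix $x$. The vector $X_{2^{-j}}$ is a product of $1/\gamma$ independent copies of $X_{\gamma2^{-j}}$. The conditional expectation of $\psi_j(xX_{2^{-j}})$ given any one of them has the law of $\phi_j(x^j)$ given $x$. By Bessel's inequality and $0\le\psi_j\le1$,
\[
\Var(\phi_j(x^j)\mid x)\le\gamma\Var\big(\psi_j(xX_{2^{-j}})\big)\le\gamma\,T_{2^{-j}}\psi_j(x).
\]
For $j<l$, the events $x^l_i\ne x_i$ and $x^j_i\ne x_i$ are nested. Their correlation therefore lies between $0$ and $\sqrt{\varepsilon_l/\varepsilon_j}\le\sqrt2\cdot2^{-(l-j)/2}$. Different coordinates are independent. Expanding in the two biased Fourier bases shows that the same upper bound holds for the correlation of any function of $x^j$ with any function of $x^l$. Since $\sqrt2\sum_{i\in\mathbb Z}2^{-|i|/2}<9$, we get
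\[
\Var(Y\mid x)\le9\sum_j\Var(\phi_j(x^j)\mid x)\le9\gamma\,\E[Y\mid x].\qedhere
\]
\end{proof}

\section{Appendix: Remaining Proofs}
\subsection{Paths of Assignments}
\begin{proof}[Proof of Lemma \ref{lem:path}]
This is a version of the argument of \citet{HS25}. Pass to a subsequence on which the success probability is at least $2\kappa>0$. Seeds with conditional success probability at least $\kappa$ have probability at least $\kappa$. By Markov's inequality, we can fix such a seed for which the algorithm $\mathcal A$ is still stable.

Let $z(\Phi)=\bar w(\mathcal A(\Phi),\Phi)$. Changing $d$ variables affects at most $(d\sum_v\deg(v)^2)^{1/2}$ constraints, and $\E\sum_v\deg(v)^2=O(n)$. So $\E|z(\Phi_0)-z(\Phi_1)|=o(1)$. Put $\psi=\clip((\E w-\delta-z)/\delta)$. Then $\E\psi^2\ge\kappa$ and $\E[\psi(\Phi_0)\psi(\Phi_1)]=\E\psi^2-o(1)$.

Take the transition matrix of the chain. Set an entry to zero if $\psi$ vanishes at either instance, or if the two outputs are more than $\varepsilon n$ apart. The resulting matrix $K$ is symmetric and has nonnegative entries. In the inner product of the uniform measure on instances, $\langle\psi,K\psi\rangle\ge(1-o(1))\langle\psi,\psi\rangle$. The probability that $2T$ steps all avoid the deleted entries is
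\[
\langle1,K^{2T}1\rangle\ge\langle\psi,K^{2T}\psi\rangle\ge\kappa(1-o(1))^{2T}=e^{-o(n)},
\]
where the second inequality is Jensen's inequality for the spectral measure of $\psi$. On this event, take $\sigma^t=\mathcal A(\Phi_t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Let $t_1=0$. Given $t_1,\dots,t_i$ with $i<q$, let $j_i$ be the least $j\in[J]$ such that at least $M_j$ of them lie within distance $2^{-j}$ of $t_i$. It exists because $M_J=1$. Let $t_{i+1}$ be one more than the last time within distance $2\cdot2^{-j_i}$ of $t_i$. Then $t_i<t_{i+1}\le t_i+T_1$, so the construction stays in range, and (a) holds.

All times chosen after $t_i$ are at distance more than $2\cdot2^{-j_i}$ from it. So the closed balls of radius $2^{-j}$ around the times of level $j$ are disjoint. Each contains at least $M_j$ chosen times, which gives (b). Finally, if $t_i$ is the $M_j$-th chosen time in a ball of radius $2^{-j-1}$ and $i<q$, then $j_i\le j$. No later time lies in that ball, which gives (c).
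\end{proof}

\subsection{The Voting Algorithm}
We now prove Proposition \ref{prop:steer}. We write $H$ for $H(Y)$, $P$ for the law of the flip process, and $Q$ for the law with density $H/\E H$ with respect to $P$.

Give the $k$ coordinates independent uniform priorities $u_i\in[0,1]$. Within each round, let them move in increasing order of priority. In round $0$ the two possible moves are the signs $+$ and $-$. In later rounds they are to flip, written $+$, and to stay, written $-$. A coordinate that has flipped makes no further moves.

Suppose that coordinate $i$ is about to move in round $j$. Let $H^{\mathrm{now}}$ be the $P$-expectation of $H$ given the priorities and the moves so far, and let $H^\pm$ be its value after the move $\pm$. Under $Q$, the conditional probability of that move is its conditional probability under $P$ times the \emph{factor} $H^\pm/H^{\mathrm{now}}$. This is Doob's transform. Put $\Delta_{i,j}=|H^+-H^-|$, or $0$ if $i$ has already flipped.

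\begin{lemma}\label{lem:load}
For every round $j$ and every $u\in[0,1]$, we have $\sum_i\E_P[\Delta_{i,j}^2\mid u_i=u]\le C\alpha\Lambda^2(j+1)/\gamma$.
\end{lemma}
\begin{proof}
The value of $H$ is determined before round $J+1$, so let $j\le J$. Let $\mathcal F_j$ be the record of all moves through round $j$. Let $H_i^\pm$ be $\E[H\mid\mathcal F_j]$, evaluated with the move of $i$ in round $j$ set to $\pm$. Coordinates are independent under $P$. So by Jensen's inequality it suffices to bound $\sum_i\E(H_i^+-H_i^-)^2$, where the $i$-th term is restricted to the event that $i$ has not flipped before round $j$.

Define $\tilde H_i^+$ like $H_i^+$, but conditioning also on $i$ not flipping after round $j$. Define $\tilde H_i^-$ like $H_i^-$, but conditioning also on $i$ flipping in round $j+1$. The two resulting paths of coordinate $i$ differ only in $x^j_i$. Thus $|\tilde H_i^+-\tilde H_i^-|$ is at most $\Lambda$ times the change in $\phi_j(x^j)$ caused by negating coordinate $i$. Since $x^j$ is uniform,
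\[
\sum_i\E(\tilde H_i^+-\tilde H_i^-)^2\le4\Lambda^2\sum_S|S|\,e^{-2^{-j}|S|}\hat\psi_j(S)^2\le4\Lambda^2\alpha(j+1).
\]

Next, let $z_i$ be the variance, given $\mathcal F_j$, of the expectation of $H$ given $\mathcal F_j$ and the future of coordinate $i$. These futures are conditionally independent, so
\[
\sum_i\E z_i\le\E\Var(H\mid\mathcal F_j)\le\Lambda^2\,\E\Big(\sum_{l>j}\phi_l(x^l)\Big)^2\le C\Lambda^2\alpha h_j .
\]
Each extra conditioning is on an event of conditional probability at least $\pi_{j+1}$. So $(\tilde H_i^\pm-H_i^\pm)^2\le z_i/\pi_{j+1}$, with $z_i$ evaluated at the modified record. If $j\ge1$, then $\tilde H_i^+=H_i^+$. In all other cases the imposed move has conditional probability at least $1/2$, so modifying the record at most doubles the expectation of $z_i$. These terms therefore contribute at most $C\Lambda^2\alpha h_j/\pi_{j+1}\le C\Lambda^2\alpha(j+1)/\gamma$.
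\end{proof}

A variable belongs to many constraints, and each asks it to change the probability of a move by some factor. The next lemma grants each request exactly, on average over the others. Rarer moves can accommodate more requests, which is the source of the logarithm in \eqref{eq:N}.

\begin{lemma}\label{lem:vote}
Let $K\ge2$ and $0<\theta\le1/2$. Let $\mathcal L\subset[1/K,K]$ be a finite set with $\theta L\le1-1/K$ for all $L\in\mathcal L$. Let $\Pi$ be a Poisson process on $\mathcal L$ whose finite intensity $\lambda$ satisfies $\int(L-1)^2\,d\lambda\le cK^{-7}\ln(1/\theta)$. Then there is a function $\vote$ from multisets to $[0,1]$ with
\[
\E\,\vote(\Pi)=\theta,\qquad\E\,\vote(\Pi+\{L\})=\theta L\quad\text{for all }L\in\mathcal L .
\]
\end{lemma}
\begin{proof}
First suppose that $\theta\ge(2K)^{-2}$. Then $\theta$ and all $\theta L$ lie in $[\delta,1-\delta]$, where $\delta=1/(4K^3)$. For a function $z$ on $\mathcal L$ with $|z(L)|\le2\theta|L-1|$, put
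\[
Z=\sum_{L\in\Pi}z(L)-\int z\,d\lambda,\qquad\Gamma_z(y)=\E\,\clip(y+Z).
\]
For small $c$ we have $\E Z^2=\int z^2\,d\lambda\le\delta^2/16$. On $[\delta/2,1-\delta/2]$, the function $\Gamma_z$ is then within $\delta/4$ of the identity and has slope at least $\Pr[|Z|<\delta/2]\ge3/4$. So it has a $2$-Lipschitz inverse on $[\delta,1-\delta]$. The map that sends $z$ to the function $L\mapsto\Gamma_z^{-1}(\theta L)-\Gamma_z^{-1}(\theta)$ is a continuous map of a box to itself. By Brouwer's theorem it has a fixed point. For this $z$, take $\vote(\Pi)=\clip(\Gamma_z^{-1}(\theta)+Z)$. Adding the point $L$ adds $z(L)$ to $Z$, so both identities hold.

For smaller $\theta$, let $M=\lfloor\ln(1/\theta)/\ln(2K)\rfloor$, so that $\theta^{1/M}\in[(2K)^{-2},(2K)^{-1}]$. Split the points at random into $M$ committees. These are independent Poisson processes of intensity $\lambda/M$, and the first case applies to each with $\theta^{1/M}$ in place of $\theta$. Let $\vote$ be the product of their votes, averaged over the splitting. An added point $L$ joins one committee and multiplies its mean by $L$.
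\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:steer}]
\emph{The process.} Each variable $v$ draws a uniform priority $u_v$ and a secret round. The secret round is $j\ge1$ with probability $\beta_j=\sqrt{\pi_j}$, and it is $0$ with the remaining probability $\beta_0\ge1-3\sqrt\gamma\ge1-\xi/2$. Variables move by round and then by priority. Outside its secret round, a variable makes the \emph{default} move: a uniform sign in round $0$, and staying in later rounds. Each constraint follows the moves of its $k$ literals and computes their factors, without using the secret rounds.

In its secret round $j$, the variable collects a request $L$ from each of its constraints.
\begin{itemize}
\item If $j=0$, then $L=1+(L'-1)/\beta_0$, where $L'$ is the factor of the move that sets the variable to $+1$. We put $\theta=1/2$.
\item If $j\ge1$, then $L$ is the product of the factors of all past moves of this literal and the factor of flipping now. We put $\theta=\sqrt{\pi_j}$.
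\end{itemize}
The variable then chooses $+1$ (if $j=0$) or flips (if $j\ge1$) with probability equal to the $\vote$ of its requests. Here $\vote$ comes from Lemma \ref{lem:vote} with the intensity $\lambda_{j,u_v}$, which we define next.

Consider one constraint with uniform signs. Let coordinate $i$ have priority $u$ and make default moves, and let the other coordinates move with their conditional probabilities under $Q$. Then $\lambda_{j,u}$ is $r$ times the sum over $i$ of the law of the request to $i$ in round $j$. There are finitely many possible requests, and $\lambda_{j,u}$ is continuous in $u$. So the fixed points in Lemma \ref{lem:vote} can be chosen measurably in $u$.

\emph{Lemma \ref{lem:vote} applies with $K=4/\xi^2$.} A factor in round $0$ is within $1-\xi$ of $1$, so requests in that round lie in $[\xi/2,2-\xi/2]$. The factor of a flip lies in $[\xi,1/\xi]$. The factor of staying in round $l$ is within $2\pi_l\Delta_{i,l}/\xi$ of $1$, so for one literal the product of these factors lies in $[1/2,2]$. Hence later requests lie in $[\xi^2/2,4/\xi]$, and they satisfy $\theta L\le4\sqrt\gamma/\xi\le1/2$. Every factor in round $l$ is within $\Delta_{i,l}/\xi$ of $1$. Thus in all rounds
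\[
|L-1|\le\frac4\xi\Big(\Delta_{i,0}+\Delta_{i,j}+\sum_{1\le l<j}\pi_l\Delta_{i,l}\Big).
\]

The product of the factors of all moves so far is $H^{\mathrm{now}}/\E H\le1/\xi$. To get the density, with respect to $P$, of the history that defines $\lambda_{j,u}$, we divide this by the factors of the moves of $i$ and by the $P$-probability that $i$ has stayed so far. So that density is at most $4/\xi^2$. Lemma \ref{lem:load} and the triangle inequality now give
\[
\int(L-1)^2\,d\lambda_{j,u}\le\frac{Cr\alpha\Lambda^2(j+1)}{\gamma\xi^4}.
\]
Since $\ln(1/\theta)\ge(j+1)/3$, the hypothesis $r\alpha\Lambda^2\le c\gamma\xi^{18}$ yields the condition of the lemma.

\emph{Each constraint sees the law $Q$.} The neighborhood of a constraint in $\Phi$ converges in law to a random tree with uniform signs. In this tree each variable has, for each position $i\in[k]$, an independent Poisson$(r)$ number of child constraints in which it occupies position $i$. Call a variable \emph{ideal} if it ignores its descendants and moves with the conditional $Q$-probabilities of its parent constraint. Cut the tree at any depth and make the deepest variables ideal. We claim that the root constraint then sees exactly the law $Q$.

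Let $v$ be a variable whose grandchildren are all ideal. Fix $u_v=u$, and treat the priorities and moves of the other variables of its parent as a fixed input. Condition on the secret round of $v$ being $j$ and, if $j\ge1$, on its default sign. Until it votes, $v$ makes only default moves. So its child constraints evolve independently, and their requests form a Poisson process of intensity $\lambda_{j,u}$. The request $L$ of the parent is a fixed number. By Lemma \ref{lem:vote}, $v$ starts at $+1$ with probability
\[
\beta_0\frac L2+\frac{1-\beta_0}2=\frac{L'}2 .
\]
For $j\ge1$, it starts at a given sign and flips in round $j$ with probability
\[
\beta_j\cdot\frac12\cdot\sqrt{\pi_j}\,L=\frac{\pi_jL}2 .
\]
These are the probabilities for an ideal variable, and they determine the law of the whole path of $v$.

The subtree of $v$ and the rest of the tree use independent randomness, and each reacts only to earlier moves of the other. So the probability of a joint record of moves is the product of the probabilities of its two parts, each computed with the other as a fixed input. Replacing $v$ by an ideal variable therefore leaves unchanged the joint law of its moves and all moves outside its subtree. Induction towards the root proves the claim.

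\emph{Locality.} The algorithm of radius $\ell$ runs the process on the variables within distance $\ell$ of $v$, where variables sharing a constraint are adjacent, and outputs the final value of $v$. It outputs $+1$ if this neighborhood is not a tree. Compare this with the process above on a tree cut at a greater depth, using the same labels. If the final values of a variable $v$ of the root differ, then a first disagreement has passed from variable to variable, at increasing times, from distance $\ell$ to $v$. The priorities of $\ell$ consecutive variables on that path must then split into at most $J+2$ increasing runs, which has probability at most $(J+2)^\ell/\ell!$. The expected number of paths is at most $k(1+rk^2)^\ell$. So the probability of a difference tends to $0$ as $\ell\to\infty$.

For large $\ell$, the limit of $\E\bar g$ is thus at most $\E_Qg(x)+\delta/2$. The neighborhoods of two distinct constraints are asymptotically independent, so $\Var(\bar g)\to0$. This completes the proof.
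\end{proof}

\subsection{The Gap and the Examples}
\begin{proof}[Proof of Corollary \ref{cor:gap}]
Let $y$ be the vector of the coefficients $\hat f(\{i\})$. Let $B$ be the matrix with diagonal entries $1-p$ and off-diagonal entries $\hat f(\{i,j\})$. Theorem 1 and Lemma 1 of \citet{WE} state the following. If $B$ is invertible and $z=1-p-y^TB^{-1}y$, then $\Phi$ is satisfiable with probability bounded away from $0$ for $r<z/(2(1-z))$. By Parseval's identity, $\|y\|^2\le p$ and the off-diagonal part of $B$ has norm at most $\sqrt{2p}$. So all eigenvalues of $B$ are at least $1/2$, and $z\ge1-3p$. Since $(1-3p)/(6p)>1/(8p)$, the first claim follows.

Hypercontractivity gives $\sum_{|S|\le d}\hat g(S)^2\le3^dp^{3/2}$ \citep[Chapter 9]{OD}. Thus $W_j(g)\le p^{5/4}$ when $2^j\le\frac15\ln(1/p)$, and $W_j(g)\le p$ always. Summing in \eqref{eq:N},
\begin{equation}\label{eq:small}
N(f)^2\le Cp\,\frac{\ln\ln(1/p)}{\ln(1/p)} .
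\end{equation}
Proposition \ref{prop:hard} with $w=g$ gives the second claim. The third follows from Theorem \ref{thm:threshold} with $\eta=1/8$ and the halfspace row of Figure \ref{fig:bounds}, which we verify next.
\end{proof}

\begin{proof}[Verification of Figure \ref{fig:bounds}]
We use two general estimates. For the first, suppose that $\phi\ge g$, $\E\phi\le3/4$, $\|\phi\|_2^2\le Cp$, and $\sum_S|S|\hat\phi(S)^2\le CpD$, where $D\ge1$. The weight of $\phi$ on degrees in $(2^{j-1},2^j]$ is then at most
\[
Cp\min(1,D2^{-j})\le Ch_j\,\frac{pD}{\ln(2D)} .
\]
Every $w$ admissible for $R_\eta$ has $\E[\phi w]-\E\phi\ge1/4$. Applying the Cauchy--Schwarz inequality on each range of degrees, we get
\begin{equation}\label{eq:test}
N(f)^2/p^2\ge R_\eta(f)\ge c\ln(2D)/(pD).
\end{equation}
For the second, draw $S$ with probability $\hat g(S)^2/p$. Summing in \eqref{eq:N} shows that $N(f)^2\le Cp\ln(2D)/D$ whenever
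\begin{equation}\label{eq:tail}
\Pr[1\le|S|\le d]\le C(d/D)^2\quad\text{for all }d\ge1 .
\end{equation}

For $k$-SAT, $|S|$ has the law $\mathrm{Bin}(k,1/2)$. For $k$-NAESAT it has that law conditioned on being even, and for $k$-XORSAT it is $0$ or $k$. For OR$_b\otimes$XOR$_a$ it is $a\cdot\mathrm{Bin}(b,1/2)$. For $k$-MOD-3, the function $3f-1$ is a sum of two complex product functions of modulus $1$, each with degree distribution $\mathrm{Bin}(k,3/4)$. In these cases \eqref{eq:tail} follows from Chernoff's bound.

For TRIBES$_{a,b}$, each block independently contributes a uniform nonempty subset to $S$ with probability $2^{-a}$, and nothing otherwise. Chernoff's bound gives $\Pr[|S|<D/8]\le e^{-cD/a}$ and $\Pr[1\le|S|\le a/4]\le Ce^{-ca}$, which together imply \eqref{eq:tail}. In all the cases so far, $p\le3/4$ and $\E|S|\le CD$, so \eqref{eq:test} applies with $\phi=g$.

For HALFSPACE$_t$, the upper bound is \eqref{eq:small}. For the lower bound, write $Z=\sum_iu_i/\sqrt k$ and take $\phi=\clip(1+t(Z-t))$. For large $k$, the central limit theorem gives $\Pr[Z>t-2/t]\le\min(Cp,1/2)$. Negating one coordinate changes $\phi$ by at most $2t/\sqrt k$, and only when $Z>t-2/t$. So \eqref{eq:test} applies with $D=t^2$.

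Finally, both functions in the last row have $p=1/2$ and first-order Fourier weight at least an absolute constant. Since $N(f)\le C$ for every boolean $f$, they have $N(f)\asymp1$ and $R_\eta(f)\le C$.
\end{proof}

\end{document}
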